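# A Short Proof of Convexity For the Fractional Power Estimator in $l_\alpha$ ($0<\alpha\le2$) Using a Compound Poisson Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable random projections turn the computation of an $l_\alpha$ distance into the estimation of a scale parameter. The *fractional power* estimator of Li and Hastie is a power mean whose exponent $\lambda^*$ minimizes a variance factor $g(\lambda;\alpha)$. Their main theorem states that $g$ is convex in $\lambda$, and that $-1<\lambda^*<1/2$ when $\alpha<2$. We give a short proof, based on the observation that $1+\lambda^2g$ is the *moment generating function* of a centered random variable. The proof also yields strict convexity and log-convexity. We then prove the accompanying bias and variance expansions for $\alpha\le1$ and $\alpha=2$. For $1<\alpha<2$ the estimator has infinite mean, and the variance formula describes its normal limit instead.

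## 1 Introduction

The method of *stable random projections* [4] replaces long data vectors by short sketches. For two vectors $u_1,u_2$, the difference of the sketches consists of $k$ i.i.d. samples $x_j\sim S(\alpha,d)$, with characteristic function $\exp(-d|t|^\alpha)$. The task is to recover the distance $d=\sum_i|u_{1,i}-u_{2,i}|^\alpha$, which we assume is positive.

The moments of $x\sim S(\alpha,d)$ are classical [11, Theorem 2.6.3]. For $-1/\alpha<\lambda<1$, we have $\mathrm E|x|^{\alpha\lambda}=d^\lambda m(\lambda)$, where

$$m(\lambda)=\frac2\pi\Gamma(1-\lambda)\Gamma(\alpha\lambda)\sin\frac{\pi\alpha\lambda}2=\frac{\Gamma(1-\lambda)}{\Gamma(1-\alpha\lambda/2)}\cdot\frac{\Gamma(1+\alpha\lambda)}{\Gamma(1+\alpha\lambda/2)}.\tag{1}$$

The second equality is Euler's reflection formula. When $\alpha=2$, the first ratio cancels and the formula holds for all $\lambda>-1/2$. Define

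$$M(\lambda)=\frac{m(2\lambda)}{m(\lambda)^2},\qquad g(\lambda)=g(\lambda;\alpha)=\frac{M(\lambda)-1}{\lambda^2},\qquad\lambda\in J_\alpha,\tag{2}$$

where $J_\alpha=(-\frac1{2\alpha},\frac12)$ for $\alpha<2$ and $J_2=(-\frac14,\infty)$. The singularity of $g$ at $0$ is removable.

With $\lambda^*$ the minimizer of $g$, the *fractional power* estimator of Li and Hastie [9] is

$$\hat d_{fp}=\left(1-\frac{(1-\lambda^*)g(\lambda^*)}{2k}\right)T_k,\qquad T_k=\left(\frac{\sum_{j=1}^k|x_j|^{\alpha\lambda^*}}{k\,m(\lambda^*)}\right)^{1/\lambda^*},\tag{3}$$

interpreted as a limit if $\lambda^*=0$. Their main theorem [9, Lemma 3] makes this estimator well defined and easy to compute: *$g$ is convex, and $-1<\lambda^*<1/2$ for every $0<\alpha<2$.*

### 1.1 Our Contribution: the *Compound Poisson* Representation

We show that $M(\lambda)=\mathrm Ee^{\lambda W}$ for a centered compound Poisson variable $W$. Taylor's formula then displays $g$ as a positive mixture of exponentials, so $g$ is convex. The bound $\lambda^*>-1$ reduces to the fact that a convex function lies above its tangents.

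The whole proof consists of Lemma 1 and Appendix A. Its only input on the Gamma function, beyond the elementary identities, is the standard integral for $(\log\Gamma)''$.

### 1.2 Applications

The same formulas settle the other analytical claims of [9]. Neither item below is needed for the main theorem.

- *Optimality at the endpoints.* The Cramér-Rao bound is attained at $\alpha=2$ and in the limit $\alpha\to0+$ (Sections 3.1 and 3.2).
- *Bias and variance.* The expansions in [9, Lemma 2] were obtained by a Taylor argument whose moment conditions were not checked. We prove them for $\alpha\in(0,1]\cup\{2\}$. For $1<\alpha<2$ they are false as statements about moments, and we prove the distributional version (Section 3.3).

## 2 Previous Proofs

We list the closest earlier work.

- The proof in [9, Appendix B] writes $M$ as an infinite product and computes four derivatives of $\log M$ as infinite series. The sign of $\lambda^4g''$ is deduced from its own second derivative, with the help of the zeta function. The bound $\lambda^*>-1$ takes two more monotonicity arguments, one in $\lambda$ and one in $\alpha$. The printed proof is a sketch and defers its details to supporting material, which we have not seen. We know of no other proof.
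- Li [7, 8] proves the analogous convexity result for maximally skewed projections with $\alpha<1$. Section 4 recovers it.
- Representing a ratio of Gamma functions as the transform of an infinitely divisible law, by checking the sign of a kernel, is an established technique. See Bustoz and Ismail [1], and especially Karp and Prilepkina [5, Lemma 1], of whose computation (5) below is an instance. The multiplicative infinite divisibility of stable laws is also classical [10, 11].

Our observation is that the kernel is nonnegative for the *quotient* $m(2\lambda)/m(\lambda)^2$, and that this alone gives the convexity of $g$.

## 3 The Compound Poisson Representation

Write $\psi=\Gamma'/\Gamma$ and

$$B(z)=\frac{\Gamma(1+2z)}{\Gamma(1+z)^2},\qquad z>-\tfrac12.$$

Since $B'(z)/B(z)=2\psi(1+2z)-2\psi(1+z)$ and $\psi(1+z)=\psi(z)+1/z$, we have

$$B(0)=1,\qquad B'(0)=0,\qquad B(1)=B'(1)=2.$$

By (1),

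$$M(\lambda)=\frac{B(-\lambda)}{B(-\alpha\lambda/2)}\cdot\frac{B(\alpha\lambda)}{B(\alpha\lambda/2)},\tag{4}$$

where the first ratio is omitted when $\alpha=2$.

**Lemma 1** *For each $0<\alpha\le2$, there is a nonconstant random variable $W$ with $\mathrm EW=0$ such that $M(\lambda)=\mathrm Ee^{\lambda W}$ for all $\lambda\in J_\alpha$.*

**Proof:** Start from the standard integral $\psi'(1+z)=\int_0^\infty\frac{te^{-zt}}{e^t-1}\,dt$, valid for $z>-1$. Rescaling $t$ and using $\frac1{y-1}-\frac2{y^2-1}=\frac1{y+1}$, we obtain, for $c>0$ and $cz>-1/2$,

$$\frac{d^2}{dz^2}\log B(cz)=\int_0^\infty te^{-zt}q_c(t)\,dt,\qquad q_c(t)=\frac1{e^{t/(2c)}+1}.\tag{5}$$

For $t>0$, put

$$w(t)=\frac{q_1(t)-q_{\alpha/2}(t)}t,\qquad w(-t)=\frac{q_\alpha(t)-q_{\alpha/2}(t)}t.$$

Because $q_c(t)$ increases with $c$ and $\alpha/2\le1$, we have $w\ge0$, with $w>0$ on the negative axis. Also, $w$ decays exponentially, and it is bounded near $0$ because $q_c(0)=1/2$ for every $c$. Hence $0<\int w<\infty$.

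By (4) and (5), $(\log M)''(\lambda)=\int_{\mathbb R}t^2e^{\lambda t}w(t)\,dt$. Integrating twice from $M(0)=1$, $M'(0)=0$ gives

$$M(\lambda)=\exp\int_{\mathbb R}\left(e^{\lambda t}-1-\lambda t\right)w(t)\,dt.$$

This is the moment generating function of $W=Y_1+\dots+Y_N-\int tw(t)\,dt$, where $N$ is Poisson with mean $\int w$, the $Y_i$ have density $w/\int w$, and all these variables are independent. ∎

The main theorem follows, in a slightly stronger form. The proof is in Appendix A.

**Lemma 2 (main theorem)**

*Part 1: For $0<\alpha\le2$, the function $g$ is strictly convex and log-convex on $J_\alpha$.*

*Part 2: For $0<\alpha<2$, it has a unique minimizer $\lambda^*$, and $\max\{-1,-\frac1{2\alpha}\}<\lambda^*<\frac12$.*

### 3.1 Special cases

When $\alpha=2$, we have $M(\lambda)=B(2\lambda)/B(\lambda)$. From $B(2)=6$ and $B'(2)=7$ we get $M(1)=3$ and $M'(1)=4$, so $g(1)=2$ and $g'(1)=0$. Thus $\lambda^*=1$ and $\hat d_{fp}=\sum_jx_j^2/(2k)$.

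When $\alpha\to2-$, $g(\cdot\,;\alpha)$ converges on $(-\frac14,\frac12)$ to $g(\cdot\,;2)$, which is strictly decreasing there. By convexity, $\lambda^*\to\frac12$.

When $\alpha=1$, we have $m(\lambda)=1/\cos(\pi\lambda/2)$. Thus $g$ is even, $\lambda^*=0$, $g(0)=\pi^2/4$, and $T_k=\prod_j|x_j|^{1/k}$.

When $\alpha\to0+$, $g$ converges pointwise to $(B(-\lambda)-1)/\lambda^2$. This limit is convex, analytic and nonconstant. Its derivative vanishes at $-1$, which is therefore its only minimizer. By convexity, $\lambda^*\to-1$.

### 3.2 The Asymptotic (Cramér-Rao) Efficiency

Let $\mathrm I(\alpha)$ be the Fisher information about $d$ in one sample, at $d=1$. The asymptotic efficiency is $1/(\mathrm I(\alpha)g(\lambda^*))\le1$. At $\alpha=2$ the samples are $N(0,2d)$, so $\mathrm I(2)=1/2$ and the efficiency is $1$.

For $\alpha<1$, the representation of Chambers, Mallows and Stuck [2] shows that $|x|^\alpha$ is distributed as $dA\xi^{-(1-\alpha)}$. Here $\xi$ is standard exponential, and $A>0$ is independent of $\xi$ with a law free of $d$. The sign of $x$ carries no information. Revealing $A$ cannot decrease the information, and it leaves an exponential observation of rate $d^{1/(1-\alpha)}$. Hence $\mathrm I(\alpha)\le(1-\alpha)^{-2}$, and

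$$\frac1{\mathrm I(\alpha)g(\lambda^*)}\ge\frac{(1-\alpha)^2}{g(-1;\alpha)}\longrightarrow1\qquad(\alpha\to0+).$$

The variance factors of the *geometric mean* and *harmonic mean* estimators [6] are $g(0)$ and, for $\alpha<1/2$, $g(-1)$. Neither is smaller than $g(\lambda^*)$. The efficiencies reported in [9] for intermediate $\alpha$ are numerical results, which we do not revisit.

### 3.3 Bias and Variance

The next lemma is proved in Appendix B. Throughout, $\alpha$ is fixed and $k\to\infty$.

**Lemma 3** *Let $0<\alpha\le2$.*

*Part 1: $\lambda^*$ has the sign of $\alpha-1$, and $\alpha\lambda^*>-1/3$.*

*Part 2: $\sqrt k\,(\hat d_{fp}-d)$ converges in distribution to $N(0,d^2g(\lambda^*))$.*

*Part 3: If $\alpha\le1$ or $\alpha=2$, then*

$$\mathrm E\,\hat d_{fp}=d+O(k^{-2}),\qquad\mathrm{Var}\,\hat d_{fp}=\frac{d^2g(\lambda^*)}k+O(k^{-2}).\tag{6}$$

*Part 4: If $1<\alpha<2$, then $\mathrm ET_k=\infty$ for every $k$, so (6) fails.*

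## 4 Discussion

The argument also covers maximally skewed projections with $\alpha<1$. There the moment formula [8, Lemma 1] gives $M(\lambda)=B(-\lambda)/B(-\alpha\lambda)$ for $\lambda<1/2$. The proof of Lemma 1 applies with $w=(q_1-q_\alpha)/t$ on $t>0$ and $w=0$ elsewhere. So $g$ is strictly convex, and $g'(0)=\frac16\int t^3w(t)\,dt>0$ forces any minimizer to be negative. This is [8, Lemma 3]. We make no claim about the skewed case with $\alpha>1$.

The papers [7, 8, 9] already warn that $\hat d_{fp}$ has only a limited number of finite moments. Lemma 3 shows that for $1<\alpha<2$ even the first moment is infinite. In that range, simulated mean square errors do not estimate a finite quantity, and quantiles of the error are a better measure of accuracy.

## 5 Conclusion

The variance factor of the *fractional power* estimator is convex because it is a positive mixture of exponentials. The positivity comes from one elementary fact: $1/(e^{t/(2c)}+1)$ increases with $c$. The same kernel locates the optimal exponent, precisely enough to decide for every $\alpha$ whether the bias and variance expansions hold.

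## A Proof of Lemma 2

**Part 1.** By Lemma 1 and Taylor's formula,

$$g(\lambda)=\mathrm E\,\frac{e^{\lambda W}-1-\lambda W}{\lambda^2}=\int_0^1(1-u)\,\mathrm E\left[W^2e^{u\lambda W}\right]du.$$

The function $\lambda\mapsto e^{u\lambda W}$ is strictly convex whenever $uW\ne0$, so $g$ is strictly convex. Hölder's inequality, applied to the same formula, gives log-convexity.

**Part 2.** Let $\alpha<2$. Since $B(z)\to\infty$ as $z\downarrow-1/2$, (4) shows that $g\to\infty$ at both ends of $J_\alpha$. So $g$ has a unique minimizer in $J_\alpha$. This finishes the proof if $\alpha\ge1/2$. For $\alpha<1/2$, it remains to show that $g'(-1)<0$.

Regroup (4) as

$$M(-z)=B(z)h(\alpha z),\qquad h(s)=\frac{B(-s)}{B(-s/2)B(s/2)},\qquad0\le s<\tfrac12.$$

By (5), $b=(\log B)''$ is positive and decreasing. Therefore

$$(\log h)''(s)=b(-s)-\tfrac14b(-s/2)-\tfrac14b(s/2)\ge\tfrac12b(-s)>0.$$

So $h$ is strictly convex, and its tangent at any $s>0$ passes below $h(0)=1$. That is, $sh'(s)-h(s)>-1$.

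Differentiating $g(-z)=(B(z)h(\alpha z)-1)/z^2$ gives, with $s=\alpha z$,

$$-z^3g'(-z)=h(s)\big[zB'(z)-B(z)\big]+B(z)\big[sh'(s)-h(s)\big]+2.\tag{7}$$

At $z=1$ the first bracket is $0$, the second exceeds $-1$, and $B(1)=2$. Hence $g'(-1)<0$. ∎

## B Proof of Lemma 3

By scaling, assume $d=1$.

**Part 1.** By (4), $g'(0)=\frac16(\log M)'''(0)=\frac16(\alpha^3-1)b'(0)$, and $b'(0)<0$ by (5). Convexity now gives the sign of $\lambda^*$.

For the lower bound, we use (7) at $s=1/3$, $z=1/(3\alpha)$. The reflection formula gives $B(s/2)B(-s/2)=\tan(\pi s/2)/(\pi s/2)$, so

$$(\log h)'(s)=2\psi(1-s)-2\psi(1-2s)+\frac1s-\frac\pi{\sin\pi s}.$$

Since $\psi(\frac23)-\psi(\frac13)=\pi\cot\frac\pi3$, we get $(\log h)'(\frac13)=3$. Thus the second bracket in (7) vanishes. The first bracket is at least $-1$, because $B$ is convex and $B(0)=1$.

Next, by (5),

$$(\log h)''(s)=\int_0^\infty t\left[e^{st}\left(q_1(t)-q_{1/2}(t)\right)-e^{-st}q_{1/2}(t)\right]dt,$$

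which increases with $s$. So $(\log h)'$ is convex, with values $0$ and $3$ at the ends of $[0,\frac13]$. Integrating its chord gives $\log h(\frac13)\le\frac12$. The right side of (7) is therefore at least $2-\sqrt e>0$, and $\lambda^*>-1/(3\alpha)$.

**Part 2.** From now on, write $\lambda=\lambda^*$. For $\alpha\ne1$, the variables $Z_j=|x_j|^{\alpha\lambda}/m(\lambda)$ have mean $1$ and variance $\sigma^2=\lambda^2g(\lambda)$. If $\bar Z$ is their average, then $T_k=\bar Z^{1/\lambda}$, and the central limit theorem and the delta method apply. For $\alpha=1$, apply them to $\log T_k$, an average of variables with mean $0$ and variance $\pi^2/4=g(0)$. The factor $1+O(1/k)$ in (3) does not affect the limit.

**Part 3.** For $\alpha=2$, the estimator $\sum_jx_j^2/(2k)$ has mean $1$ and variance $2/k$ exactly. For $\alpha\le1$, (6) follows from (3) once we show that

$$\mathrm ET_k^{\,p}=1+\frac{p(p-\lambda)g(\lambda)}{2k}+O(k^{-2}),\qquad p=1,2.\tag{8}$$

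For $\alpha=1$, this is the expansion of $\mathrm ET_k^{\,p}=\cos^{-k}\left(\frac{\pi p}{2k}\right)$.

Let $\alpha<1$, so that $\lambda<0$ and $r=-p/\lambda>0$. Part 1 gives $\mathrm EZ_1^3<\infty$, and $\lambda>-1$ gives $C=\mathrm EZ_1^{-1}<\infty$. Put $\phi(u)=\mathrm Ee^{-uZ_1}$. Tonelli's theorem gives the familiar formula for negative moments (see [3]),

$$\mathrm ET_k^{\,p}=\mathrm E\bar Z^{-r}=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}\phi(t/k)^k\,dt.\tag{9}$$

Jensen's inequality gives $\phi(u)\ge e^{-u}$, so $a=-\log\phi(1)\in(0,1]$. On $[0,1]$, the function $\log\phi$ is convex and three times continuously differentiable. Hence, on that interval,

$$\log\phi(u)\le-au,\qquad\log\phi(u)=-u+\tfrac12\sigma^2u^2+O(u^3).$$

For $t\le k$, write $\phi(t/k)^k=e^{-t+\delta}\le e^{-at}$. Then $0\le\delta=\sigma^2t^2/(2k)+O(t^3/k^2)=O(t^2/k)$. Since $0\le e^\delta-1-\delta\le\delta^2e^\delta$, we obtain, uniformly in $t\le k$,

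$$\phi(t/k)^k=e^{-t}\left(1+\frac{\sigma^2t^2}{2k}\right)+O\left(\frac{(t^3+t^4)e^{-at}}{k^2}\right).$$

For $u\ge1$ we have $\phi(u)\le\min\{e^{-a},C/u\}$. So for $k\ge r+1$, the range $t>k$ contributes to the integral in (9) only

$$k^r\int_1^\infty u^{r-1}\phi(u)^k\,du\le k^re^{-a(k-r-1)}C^{r+1},$$

which is exponentially small. Integrating, we find $\mathrm E\bar Z^{-r}=1+r(r+1)\sigma^2/(2k)+O(k^{-2})$. This is (8).

**Part 4.** For $1<\alpha<2$, Part 1 gives $\lambda>0$. Keeping one term of the sum in (3),

$$T_k\ge(k\,m(\lambda))^{-1/\lambda}\,|x_1|^\alpha.$$

For $0<v<1$ we have $m(v)=\mathrm E|x_1|^{\alpha v}\le1+\mathrm E|x_1|^\alpha$. By (1), $m(v)\to\infty$ as $v\uparrow1$. Hence $\mathrm E|x_1|^\alpha=\infty$, and $\mathrm ET_k=\infty$. ∎
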